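# Langevin Unlearning Without Mixing: A Non-Convex Landscape Remembers Only a Few Data Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin unlearning removes a data point by continuing noisy gradient descent without it. For non-convex losses, its known guarantees wait for the dynamics to mix globally, which can take exponential time. We show that neither learning nor unlearning needs to mix. Suppose the landscape splits into $N$ wells of condition number at most $\kappa$, and the learner gives secret random weights to a small fraction of the data. Then polynomial-time fine-tuning reproduces retraining, up to any fixed total variation error, for all but $\tilde O(\kappa^2\log N)$ data points. This count does not depend on the dimension or on the barrier heights. The algorithm does not know the wells, and an arbitrary pre-training procedure may choose among them. The factor $\log N$ and the random weights are both necessary for this method.

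## 1 Introduction

A user who withdraws a record expects the model to behave as if that record had never been used. Retraining achieves this, but it repeats the whole cost of learning. Certified approximate unlearning looks for a cheaper update whose output is statistically close to the retrained model. The classical results [2, 3, 4] assume convexity, so that both models are near one minimizer.

Chien, Wang, Chen and Li [1] went beyond convexity by comparing stationary distributions. Their *Langevin unlearning* trains with noisy gradient descent until convergence, then fine-tunes on the updated data. On a non-convex landscape, the analysis pays for a global log-Sobolev constant, and their bound on it is exponential in the problem parameters. They identify this as the main limitation of the method, and conjecture that it nevertheless resists membership inference on non-convex models.

A sharper global constant cannot solve the problem, because Langevin dynamics does need exponential time to cross a high barrier. We therefore ask what fine-tuning forgets when it is too short to cross one.

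### 1.1 Our Contributions

We prove that it forgets almost every point. We make two changes to the algorithm. The learner secretly down-weights a random fraction $\theta$ of the data, and the unlearner lowers the weight of the deleted point gradually.

Let $\kappa$ be a condition number measured *inside* the wells. Let $J$ bound the information carried by the identity of the well, so that $J=\log N$ works for $N$ wells. Theorem 3.1 gives total variation error at most $\delta$ for all but

$$\tilde O\!\left(\frac{\kappa^2 J}{\theta\,\delta^4}\right)$$

of the $n$ data points, after fine-tuning for $\tilde O(\kappa^2/\delta^2)$ natural time units. Here $\tilde O$ hides one factor of $\log n$. The result has four main features.

1. **Barriers play no role.** For bounded $\kappa$, the exceptional fraction tends to zero even with $\exp(o(n/\log n))$ wells.
2. **Training need not converge.** We compare with actual finite-time retraining. The learner may run any optimizer first, provided it ends with a polynomially long Langevin phase.
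3. **Training need not be private.** The trained model may expose every record, and the temperature enters only through $\kappa$, $J$ and the running times.
4. **The model may be overparameterized.** With $r$ non-convex parameters and any number of strongly convex ones, $J$ is $r$ times a logarithm (Corollary 3.2).

The guarantee allows exceptional points, so it is weaker in form than the worst-case Rényi guarantee of [1]. Proposition 3.3 shows that exceptions are unavoidable once the fine-tuning time is independent of the barriers. It also shows that without random weights, two wells can make every point exceptional.

### 1.2 Related Works

**Unlearning beyond convexity.** The closest work is [1]. Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo are studied in [11]. Per-instance analyses [9, 10] replace worst-case sensitivity by that of the deleted point. Ullah et al. [5] unlearn exactly when the whole training trajectory is stable in total variation. Mu and Klabjan [6] rewind to a checkpoint and add noise that grows exponentially with the training horizon. Koloskova et al. [7], refined in [8], use clipping and enough noise to hide an arbitrary starting model. To our knowledge, no earlier result gives a polynomial-time guarantee for Langevin fine-tuning when the dynamics does not mix and the trained model is not already private.

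**Sampling without mixing.** Time-averaged Langevin dynamics has small Fisher information [12], which implies equilibrium inside wells [13, 14]. Lemma B.1 is a version of this principle. Data-based initialization [15] and slow annealing [24] also avoid global mixing. The Gaussian decomposition in Corollary 3.2 is of the kind used for low-rank models in [16].

**Information bounds.** Dividing an information budget among independent samples is standard in generalization theory [17, 18], and it underlies Lemma B.3. Lemma B.2 is a matrix form of the argument for fully adaptive Gaussian composition [19, 20]. Our contribution is to use these ideas to control an unlearner that keeps reading the secret randomness.

Section 2 gives the setup and Section 3 states the results. Proofs and limitations are in the appendices.

## 2 Preliminaries and Problem Setup

Fix a dataset $\mathcal D=\{\mathbf d_i\}_{i=1}^n$ with $n\ge3$. Let $\ell_i:\mathbb R^d\to[0,\infty)$ be the loss of $\mathbf d_i$ with the temperature absorbed. In the notation of [1], $\ell_i=f(\cdot;\mathbf d_i)/(n\sigma^2)$. A regularizer $U\ge0$ with $\int e^{-U}<\infty$ takes the place of the projection in [1]. These functions are $C^\infty$ with Lipschitz gradients, and none is assumed convex.

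For weights $\xi\in[0,1]^n$, put

$$V_\xi=U+\sum_i\xi_i\ell_i,\qquad \nu_\xi\propto e^{-V_\xi}.$$

The Langevin dynamics with weights $\xi$ is

$$dX_u=-\nabla V_\xi(X_u)\,du+\sqrt2\,dB_u. \tag{1}$$

We write $\mu g=\int g\,d\mu$. The letter $Z$ denotes a standard Gaussian vector, and $c$ denotes an absolute constant that may change between occurrences.

**Definition 2.1 (Log-Sobolev inequality).** A measure $\nu$ satisfies $C$-LSI if $\mathrm{KL}(\rho\|\nu)\le\frac C2\,\mathbb E_\rho\|\nabla\log\frac{d\rho}{d\nu}\|^2$ for all $\rho$.

We use the following standard facts [21].

- Under $C$-LSI, $\mathrm{Var}_\nu g\le C\,\nu\|\nabla g\|^2$ (Poincaré).
- Under $C$-LSI, $\nu e^{g-\nu g}\le e^{C\,\mathrm{Lip}(g)^2/2}$ (Herbst).
- Under $C$-LSI, running the Langevin dynamics of $\nu$ for time $u$ multiplies $\mathrm{KL}(\cdot\|\nu)$ by at most $e^{-2u/C}$.
- A $\lambda$-strongly convex potential gives $\lambda^{-1}$-LSI.

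**Definition 2.2 (Wells).** A *labeling* assigns to each $x\in\mathbb R^d$ a random label $\gamma$ with probability mass or density $\omega(\gamma|x)$. Either each $\omega(\gamma|\cdot)$ is smooth, positive and bounded, or these functions are the indicators of a countable partition into convex cells with nonempty interior. The *well* $\gamma$ is the measure

$$\nu_\xi^\gamma(dx)\propto\omega(\gamma|x)\,\nu_\xi(dx).$$

The labeling may depend on all of $\mathcal D$, but not on $\xi$. It is used only in the analysis. We do not assume that the dynamics stays in a well or that it leaves one.

### 2.1 Privacy Definition

**Definition 2.3 (Unlearning error).** Let $F$ be a sequence of indices. Then $\mathrm{err}(F)$ is the total variation distance between two laws: that of the model trained on $\mathcal D$ and then updated for the requests $F$, and that of the model trained on $\mathcal D\setminus F$.

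Thus $\mathrm{err}(F)\le\delta$ is the two-sided $(0,\delta)$-unlearning guarantee for this pair of datasets. The adversary may know $\mathcal D$ and $F$, but not the algorithm's random coins.

## 3 Langevin Unlearning Without Mixing: Main Results

The parameters are a fraction $\theta\in(0,\frac12]$, an integer $m\ge1$, a request budget $k$, a training time $T$, and the gradient bound $\Lambda$ defined in (A1) below.

**Learning.** Draw independent secret weights with

$$\mathbb P(\xi_i=1)=1-\theta,\qquad \mathbb P(\xi_i=j/m)=\theta/m\quad(j=0,\dots,m-1). \tag{2}$$

Run any pre-training algorithm on the weighted points with $\xi_i>0$, and call its output law $\iota_\xi$. From there, run (1) for a time uniform on $[0,T]$. Call the resulting law $\mu_\xi$. Retraining without $F$ is this procedure with $\xi_i=0$ for $i\in F$.

**Unlearning point $i$.** While $\xi_i>0$, lower $\xi_i$ by $1/m$ and run (1) for an independent exponential time with mean $\tau=m/(k\Lambda)$.

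The expected fine-tuning time for all $k$ requests together is at most $t=m^2/\Lambda$. Besides the model and the data, only the weights are stored, and they are drawn independently of the data.

### 3.1 General Idea

A trained model stores information in two places: its position inside a well, and the identity of the well. Slow fine-tuning erases the first. The second holds at most $J$ nats about $n$ independent weights, so it says little about most of them.

These two observations do not yet give a proof. Fine-tuning uses the retained weights, so its output leaks them. If the well encoded a checksum of all the weights, an adversary who learned the retained ones could recover the deleted one.

The key step limits this leak. Whatever the losses, a run of (1) for time $O(t)$ can be simulated from the noisy vector $\xi+Z/(2m)$. Given that vector, the weights remain independent, and neighboring levels in (2) remain hard to tell apart. The information budget therefore still applies.

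### 3.2 Unlearning Guarantees

Let $W_\xi$ be the law of the label of $x\sim\mu_\xi$. We assume the following for some labeling and all $\xi\in\{0,\frac1m,\dots,1\}^n$.

- **(A1) Bounded gradients.** $\sum_i\nabla\ell_i(x)\nabla\ell_i(x)^\top\preceq\Lambda I$ for all $x$.
- **(A2) Mixing inside wells.** Every $\nu_\xi^\gamma$ satisfies $C$-LSI. Put $\kappa=\max(1,\Lambda C)$.
- **(A3) Few wells.** $\mathrm{KL}(W_\xi\|\bar W)\le J$ for one fixed law $\bar W$.
- **(A4) Finite starting divergence.** $\mathrm{KL}(\iota_\xi\|\nu_\xi)\le E_0$, where $E_0\ge1$.

With $N$ labels, (A3) holds with $J=\log N$ for every learner, by taking $\bar W$ uniform. If the laws $W_\xi$ are invariant under a finite symmetry group, it suffices to count orbits.

Condition (A4) is mild. If $V_\xi$ is $L$-smooth, adding $\mathcal N(0,I/L)$ noise to any model $x$ gives divergence at most $V_\xi(x)+\frac d2\log\frac L{2\pi}+\log\int e^{-U}$.

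**Theorem 3.1 (Unlearning without mixing).** *Assume (A1)–(A4), $m^2\ge\kappa\log n$ and $T\ge m^4E_0/\Lambda$.*

*1) For $k=1$, there are numbers $s_1,\dots,s_n\ge0$ such that*

$$\mathrm{err}(i)\le\frac{c\kappa}{m}+2s_i\quad\text{for every }i,\qquad \sum_{i=1}^n s_i^2\le\frac{7m^2J}{\theta}.$$

*2) For a uniformly random sequence $F$ of $k\le n/2$ distinct indices,*

$$\mathbb E\,\mathrm{err}(F)\le ck\left(\frac\kappa m+m\sqrt{\frac J{\theta n}}\right).$$

The proof is in Appendix B. Taking $m=\lceil\max(2c\kappa/\delta,\sqrt{\kappa\log n})\rceil$ in part 1 gives the count from the introduction:

$$\#\{i:\mathrm{err}(i)>\delta\}\le\frac{112\,m^2J}{\theta\delta^2}=O\!\left(\frac{J}{\theta\delta^2}\Big(\frac{\kappa^2}{\delta^2}+\kappa\log n\Big)\right). \tag{3}$$

**Membership inference and sequential requests.** Suppose $1\le J\le\theta n/\log^2n$. Taking $m=\lceil\sqrt\kappa\,(\theta n/J)^{1/4}\rceil$ in part 2 gives

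$$\mathbb E\,\mathrm{err}(F)\le ck\left(\frac{\kappa^2J}{\theta n}\right)^{1/4}.$$

This bounds the advantage of every membership test on randomly chosen deleted points, even for an attacker who knows the entire dataset. It establishes a form of the conjecture in [1] for the modified algorithm.

The next corollary gives a class of models for which the wells can be constructed explicitly.

**Corollary 3.2 (Few non-convex directions).** *Let $\Pi$ be an orthogonal projection of rank $r\ge1$. Suppose that, for all $\xi$,*

$$\nabla^2V_\xi\succeq\lambda I-\Gamma\,\Pi\qquad\text{and}\qquad \mathbb E_{\mu_\xi}\|\Pi x\|^2\le R^2,$$

*where $\lambda,\Gamma>0$. Then (A2) and (A3) hold with*

$$\kappa=\max(1,\Lambda/\lambda),\qquad J=\frac r2\log\Big(1+\frac{\Gamma R^2}{r}\Big).$$

*The Hessian condition holds with $\Gamma=\lambda+L+L^2/\lambda$ whenever $V_\xi$ is $L$-smooth and $2\lambda$-strongly convex along $\ker\Pi$.*

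An example is a smooth model with $r$ nonlinear parameters and a regularized convex head of any width. Global log-Sobolev constants in this class can be exponential in $\Gamma R^2$, while (3) is logarithmic in it. The projection may depend on the data and need not be known.

### 3.3 Necessity and Implementation

**Proposition 3.3.** *Fix $n,m,T$ and $k=1$. In each case below, there is an instance satisfying (A1)–(A4) with $\Lambda=E_0=1$ and $C=2$.*

*1) For any $r\le n$ and $\theta\le\frac12$, there are $2^r$ wells and $\mathrm{err}(i)\ge0.18$ for $r$ points.*

*2) For even $n$ and $\theta=0$, there are two wells and $\mathrm{err}(i)\ge0.37$ for every point.*

So (3) has the right dependence on $J$. Both instances train to the exact stationary distribution, so convergence of training does not remove either obstruction.

**Corollary 3.4 (Noisy gradient descent).** *Suppose also that every $V_\xi$ is $L$-smooth and $\iota_\xi V_\xi\le V_*$. Replace each run of (1) by the iteration*

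$$x\leftarrow x-\eta\nabla V_\xi(x)+\sqrt{2\eta}\,Z$$

*with $\eta\le1/L$, shortening the last step of the run. Then each error bound in Theorem 3.1 increases by at most $L\sqrt{\eta^2V_*+3d\eta(T+t)}$.*

An inverse-polynomial step size therefore suffices. Unlearning never repeats the pre-training, however expensive that stage was.

## 4 Conclusions and Future Directions

For all but a few data points, the cost of Langevin unlearning is governed by mixing inside a well. The number of exceptions is governed by the information in the choice of well.

**Finding the exceptional points.** An efficient way to identify them would allow retraining for those requests alone, and hence a guarantee for every point.

**Deep networks.** It remains open how large $J$ and $\kappa$ are for deep networks once symmetries are factored out.

## References

[1] E. Chien, H. Wang, Z. Chen, P. Li. Langevin unlearning: A new perspective of noisy gradient descent for machine unlearning. NeurIPS, 2024.

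[2] C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.

[3] S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. ALT, 2021.

[4] A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.

[5] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT, 2021.

[6] S. Mu, D. Klabjan. Rewind-to-delete: Certified machine unlearning for nonconvex functions. 2025.

[7] A. Koloskova, Y. Allouah, A. Jha, R. Guerraoui, S. Koyejo. Certified unlearning for neural networks. ICML, 2025.

[8] P. Dolgova, S. U. Stich. Sequential subspace noise injection prevents accuracy collapse in certified unlearning. arXiv:2601.05134.

[9] N. M. Sepahvand et al. Leveraging per-instance privacy for machine unlearning. ICML, 2025.

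[10] H. Benarroch, J. Atif, O. Cappé. Certified per-instance unlearning using individual sensitivity bounds. arXiv:2602.15602.

[11] Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo. arXiv:2612.19641.

[12] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. COLT, 2022.

[13] X. Cheng, B. Wang, J. Zhang, Y. Zhu. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. NeurIPS, 2023.

[14] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions. FOCS, 2024.

[15] F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. COLT, 2025.

[16] F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models. COLT, 2022.

[17] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

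[18] Y. Bu, S. Zou, V. V. Veeravalli. Tightening mutual information-based bounds on generalization error. IEEE JSAIT, 2020.

[19] A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. 2022.

[20] A. Koskela, M. Tobaben, A. Honkela. Individual privacy accounting with Gaussian differential privacy. ICLR, 2023.

[21] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[22] H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J., 1979.

[23] A. S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. JRSS B, 2017.

[24] W. Guo, M. Tao, Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. ICLR, 2025.

## A Limitations

The error is polynomially small in the resources, and part 2 of Theorem 3.1 is useful only for $k\ll n^{1/4}$. Requests must be independent of the algorithm's coins. The weights must stay secret, and the guarantee concerns one released model. The dimension-free bounds are in continuous time, and discretization costs a polynomial in $d$. We make no empirical claims.

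## B Proof of Theorem 3.1

### B.1 Proof Sketch

We interpolate between unlearning and retraining. A hybrid trains with partly lowered weights and performs only the remaining unlearning stages.

By Lemma B.1, each trained law is nearly a mixture of wells. Consecutive hybrids then differ in the shape of the wells and in their probabilities. An energy estimate controls the change of shape. Lemmas B.2 and B.3 control the change of probabilities.

### B.2 Technical Lemmas

**Lemma B.1 (Training equilibrates inside wells).** *Let $\tilde\mu_\xi=\int\nu_\xi^\gamma\,W_\xi(d\gamma)$. Under the hypotheses of Theorem 3.1,*

$$\mathrm{TV}(\mu_\xi,\tilde\mu_\xi)\le\frac{\sqrt\kappa}{m^2}.$$

*Moreover, for every smooth $g:\mathbb R^d\to[0,1]$,*

$$\int\sqrt{\mathrm{Var}_{\nu_\xi^\gamma}g}\;W_\xi(d\gamma)\le\sqrt{C\,\mu_\xi\|\nabla g\|^2}+\frac{2\sqrt\kappa}{m^2}.$$

*Proof.* Drop the subscript $\xi$. Let $h=d\mu/d\nu$ and $\mathcal I=\nu\|\nabla\sqrt h\|^2$. If $h_u$ is the density at time $u$, then $\mathrm{KL}(h_u\nu\|\nu)$ decreases at rate $4\nu\|\nabla\sqrt{h_u}\|^2$. This functional is convex in $h_u$, and $h$ is the average of $h_u$ over $[0,T]$. Hence $\mathcal I\le E_0/(4T)$, which gives $C\mathcal I\le\kappa/(4m^4)$.

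Let $Q$ be the law of the label under $\nu$, and put $b_\gamma=\nu^\gamma h$. Then

$$W(d\gamma)=b_\gamma Q(d\gamma),\qquad \mu=\int h\,\nu^\gamma\,Q(d\gamma),\qquad \tilde\mu=\int b_\gamma\,\nu^\gamma\,Q(d\gamma).$$

Since $\nu^\gamma\sqrt h\le\sqrt{b_\gamma}$, we have $\nu^\gamma(\sqrt h-\sqrt{b_\gamma})^2\le2\mathrm{Var}_{\nu^\gamma}\sqrt h$. By the Poincaré inequality,

$$D^2:=\int\nu^\gamma\big(\sqrt h-\sqrt{b_\gamma}\big)^2\,Q(d\gamma)\le2C\mathcal I.$$

Factoring $h-b_\gamma$ as a difference of squares and applying Cauchy–Schwarz gives $\mathrm{TV}(\mu,\tilde\mu)\le D$. This proves the first claim.

For the second, write $g\sqrt{b_\gamma}=g\sqrt h+g(\sqrt{b_\gamma}-\sqrt h)$. Apply the Poincaré inequality to $g\sqrt h$ and use the triangle inequality:

$$\Big(\int\mathrm{Var}_{\nu^\gamma}g\;W(d\gamma)\Big)^{1/2}\le\sqrt{C\,\mu\|\nabla g\|^2}+\sqrt{C\mathcal I}+D.$$

Jensen's inequality completes the proof. ∎

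**Lemma B.2 (Simulation from noisy weights).** *Let $\{\mathbb P_z\}_{z\in[0,1]^q}$ be probability measures with*

$$\frac{d\mathbb P_z}{d\mathbb P_0}=\exp\Big(\langle z,M\rangle-\tfrac12z^\top Az\Big),$$

*where $M$ is a random vector and $A$ is a random matrix with $0\preceq A\preceq\rho I$. For every random variable $\Phi\in[0,1]$, there is $\Psi:\mathbb R^q\to[0,1]$ such that*

$$\mathbb E_z\Phi=\mathbb E\,\Psi(z+\rho^{-1/2}Z)\quad\text{for all }z.$$

*Proof.* Under $\mathbb P_0$, adjoin a vector $M'$ whose conditional law, given everything else, is $\mathcal N(0,\rho I-A)$. Integrating out $M'$ gives

$$\mathbb E_0\big[\Phi\,e^{\langle z,M+M'\rangle-\rho\|z\|^2/2}\big]=\mathbb E_z\Phi. \tag{4}$$

For $\Phi=1$, this determines the Laplace transform of $M+M'$ on an open set. It follows that $M+M'\sim\mathcal N(0,\rho I)$.

Put $\Psi(y)=\mathbb E_0[\Phi\mid M+M'=\rho y]$. The exponential in (4) is the density of $\mathcal N(z,I/\rho)$ relative to $\mathcal N(0,I/\rho)$, evaluated at $(M+M')/\rho$. Thus (4) is the claimed identity. ∎

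**Lemma B.3 (The label depends on few weights).** *Fix $H\subseteq[n]$ and any grid values for the weights outside $H$. Draw $\xi_H$ from (2) and $\gamma\sim W_\xi$. Let $Y=\xi_H+Z/(2m)$ with $Z$ independent. For $i\in H$, let $P_{i,j}$ be the law of $(\gamma,Y_{H\setminus i})$ given $\xi_i=j/m$, and set*

$$s_i=\sum_{j=0}^{m-1}\mathrm{TV}(P_{i,j},P_{i,j+1}).$$

*Then $\sum_{i\in H}s_i^2\le7m^2J/\theta$.*

*Proof.* Consider the conditional mutual information $I_i=I(\xi_i;\gamma\mid Y)$. The weights are independent given $Y$, and $Y$ is independent of $\gamma$ given $\xi_H$. Therefore

$$\sum_{i\in H}I_i\le I(\xi_H;\gamma\mid Y)\le I(\xi_H;\gamma)\le J, \tag{5}$$

where the last step uses (A3).

Fix $i$. Since $Y_{H\setminus i}$ is independent of $(\xi_i,Y_i)$, we have $I_i=I(\xi_i;\gamma,Y_{H\setminus i}\mid Y_i)$. Let $\bar P_y$ be the law of $(\gamma,Y_{H\setminus i})$ given $Y_i=y$. Put $v_j(y)=\mathrm{TV}(P_{i,j},\bar P_y)$, and let $\varphi_j$ be the density of $\mathcal N(j/m,1/(4m^2))$. Each level in (2) has probability at least $\theta/m$, so Pinsker's inequality gives

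$$I_i\ge\frac{2\theta}{m}\sum_{j=0}^m\int\varphi_jv_j^2\,dy.$$

For every $y$,

$$\mathrm{TV}(P_{i,j},P_{i,j+1})^2\le2v_j(y)^2+2v_{j+1}(y)^2.$$

Integrate this against $\min(\varphi_j,\varphi_{j+1})$. The two means are two standard deviations apart, so this function has mass greater than $0.3$. Summing over $j$,

$$0.3\sum_{j=0}^{m-1}\mathrm{TV}(P_{i,j},P_{i,j+1})^2\le4\sum_{j=0}^m\int\varphi_jv_j^2\,dy\le\frac{2mI_i}\theta.$$

By Cauchy–Schwarz, $s_i^2\le7m^2I_i/\theta$. Now apply (5). ∎

### B.3 Formal Proof

Put $\epsilon=k\kappa/m$. We may assume $\epsilon\le\frac12$, since otherwise both error bounds are trivial for $c\ge2$.

**Step 1: the hybrids.** Fix $F$ and condition on its initial weights $\xi_F$. Let $z$ be the vector of retained weights. In Steps 1–4, $\mathbb E$ averages over $z$.

Unlearning takes the weights of $F$ through values

$$a^K=\xi_F,\quad a^{K-1},\quad\dots,\quad a^0=0,$$

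where $K\le km$. Consecutive values differ by $1/m$ in one coordinate. Write $\mu_j,W_j,\nu_j^\gamma$ for the measures at weights $(a^j,z)$. Let $\mathcal L_j$ be the corresponding generator of (1), and let $R_j$ be the kernel that runs it for an exponential time of mean $\tau$.

Given $z$, the unlearned law is $\mu_KR_{K-1}\cdots R_0$ and the retrained law is $\mu_0$. Fix a smooth test function $\psi_0:\mathbb R^d\to[0,1]$ that does not depend on $z$, and define $\psi_{j+1}=R_j\psi_j$. We must bound

$$\big|\mathbb E(\mu_K\psi_K-\mu_0\psi_0)\big|.$$

**Step 2: an energy estimate.** Each $\psi_j$ takes values in $[0,1]$ and is smooth by elliptic regularity. The resolvent equation is

$$\tau\mathcal L_j\psi_{j+1}=\psi_{j+1}-\psi_j.$$

Apply Itô's formula to $\psi_{j+1}$ and $\psi_{j+1}^2$ along the training dynamics with weights $(a^j,z)$, on $[0,T]$. Both $\psi_{j+1}$ and $\mathcal L_j\psi_{j+1}$ are bounded, so the local martingales involved are square-integrable martingales. Since $\mu_j$ is the time-averaged law,

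$$|\mu_j\mathcal L_j\psi_{j+1}|\le\frac1T,\qquad \mu_j\big(2\psi_{j+1}\mathcal L_j\psi_{j+1}+2\|\nabla\psi_{j+1}\|^2\big)\le\frac1T.$$

Set $e_j=\mathbb E\,\mu_j\|\nabla\psi_{j+1}\|^2$. The resolvent equation and the inequality $2x(x-y)\ge x^2-y^2$ give

$$|\mu_j(\psi_{j+1}-\psi_j)|\le\frac\tau T,\qquad 2\tau e_j\le\mathbb E\,\mu_j(\psi_j^2-\psi_{j+1}^2)+\frac\tau T. \tag{6}$$

In particular, $e_j$ is finite. Also $K\tau/T\le t/T\le1/m^2$.

**Step 3: consecutive hybrids.** Let $Y=z+Z/(2m)$. Let $\Delta_j$ be the total variation distance between the law of $(\gamma,Y)$ when $\gamma\sim W_{j+1}$ and its law when $\gamma\sim W_j$, with $z$ averaged out in both. We claim that for $p\in\{1,2\}$ and $g=\psi_{j+1}^p$,

$$\big|\mathbb E(\mu_{j+1}-\mu_j)g\big|\le\Delta_j+\frac{4\sqrt{\kappa Ce_j}}{m}+\frac{c\kappa}{m^2}. \tag{7}$$

By Lemma B.1, $(\mu_{j+1}-\mu_j)g$ is within $2\sqrt\kappa/m^2$ of

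$$\int(\nu_{j+1}^\gamma-\nu_j^\gamma)g\;W_j(d\gamma)+\int\nu_{j+1}^\gamma g\;(W_{j+1}-W_j)(d\gamma). \tag{8}$$

*The first term of (8).* For the index $i$ being lowered, $\nu_{j+1}^\gamma\propto e^{-\ell_i/m}\nu_j^\gamma$. By (A1), $\ell_i$ is $\sqrt\Lambda$-Lipschitz. The Herbst and Jensen inequalities, together with $m\ge2\kappa$, give

$$\chi^2(\nu_{j+1}^\gamma\|\nu_j^\gamma)\le e^{2\kappa/m^2}-1\le\frac{4\kappa}{m^2}.$$

Hence

$$\big|(\nu_{j+1}^\gamma-\nu_j^\gamma)g\big|\le\frac{2\sqrt\kappa}m\sqrt{\mathrm{Var}_{\nu_j^\gamma}g}.$$

Apply Lemma B.1 and $\|\nabla g\|\le2\|\nabla\psi_{j+1}\|$. The expected absolute value of the first term is at most $4\sqrt{\kappa Ce_j}/m+4\kappa/m^3$.

*The second term of (8).* For fixed $\gamma$ and $z$, consider the following experiment.

1. Draw a point from well $\gamma$ with all $n$ weights equal to zero.
2. Run the Langevin dynamics of $\nu_{j+1}^\gamma$ for time $t$. If the well is a cell, reflect at its boundary [22].
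3. From the endpoint, make $p$ independent runs of the stages $R_j,\dots,R_0$.
4. Let $\Phi$ be the product of the values of $\psi_0$ at their $p$ endpoints.

Draw all the exponential durations in advance. If any run in item 3 would last longer than $2t$, run nothing and set $\Phi=0$.

By (A1) and the LSI, the starting law has KL divergence at most $\kappa n/2$ from $\nu_{j+1}^\gamma$. By entropy decay and Pinsker's inequality, the law after item 2 is within

$$\tfrac12\sqrt{\kappa n}\,e^{-m^2/\kappa}\le\sqrt\kappa\,e^{-m}$$

of $\nu_{j+1}^\gamma$ in total variation. Here we used $m^2\ge\kappa\log n$ and $m\ge2\kappa$.

A sum of at most $km$ exponentials of mean $\tau$ exceeds $2km\tau=2t$ with probability at most $(2/e)^{km}$, by a Chernoff bound. Therefore the mean of $\Phi$ is within $c\kappa/m^2$ of $\nu_{j+1}^\gamma g$.

The experiment depends on $z$ only through the bounded drift $-G(X_u)z$, where the columns of $G$ are the retained gradients $\nabla\ell_i$. Its total duration is at most $5t$. By Girsanov's theorem, its law has the form in Lemma B.2, with

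$$A=\frac12\int G(X_u)^\top G(X_u)\,du\preceq\frac52\Lambda t\,I\preceq4m^2I.$$

The integral is over all the runs. Thus the mean of $\Phi$ equals the mean of $\Psi(\gamma,z+Z/(2m))$, for a function $\Psi\in[0,1]$ that does not depend on $z$.

By the definition of $\Delta_j$, the expectation of the second term of (8) has absolute value at most $\Delta_j+c\kappa/m^2$. This proves (7).

**Step 4: summing the hybrids.** Let $S=\sum_{j<K}\Delta_j$, and let $\mathcal B<\infty$ be the sum over $j<K$ of the right side of (7). Sum the second inequality in (6) and apply (7) with $p=2$:

$$2\tau\sum_{j<K}e_j\le\mathbb E\big(\mu_0\psi_0^2-\mu_K\psi_K^2\big)+\sum_{j<K}\mathbb E(\mu_{j+1}-\mu_j)\psi_{j+1}^2+\frac{K\tau}T\le2+\mathcal B.$$

Since $K\le km$ and $\tau=m/(k\Lambda)$, Cauchy–Schwarz gives

$$\sum_{j<K}\sqrt{e_j}\le k\sqrt{\Lambda(2+\mathcal B)/2}.$$

Substituting this into the definition of $\mathcal B$,

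$$\mathcal B\le S+c\epsilon+3\epsilon\sqrt{2+\mathcal B}.$$

Now use $\sqrt{2+\mathcal B}\le2+\sqrt{\mathcal B}$ and $3\epsilon\sqrt{\mathcal B}\le\mathcal B/2+9\epsilon^2/2$. We obtain $\mathcal B\le2S+c\epsilon$.

Finally, (7) with $p=1$ and the first inequality in (6) give

$$\big|\mathbb E(\mu_K\psi_K-\mu_0\psi_0)\big|\le\mathcal B+\frac{K\tau}T\le2S+c\epsilon.$$

The right side does not depend on $\psi_0$. Taking the supremum over $\psi_0$ and averaging over $\xi_F$,

$$\mathrm{err}(F)\le2\,\mathbb E_{\xi_F}S+\frac{ck\kappa}m. \tag{9}$$

**Step 5: the information budget.** For $F=(i)$, apply Lemma B.3 with $H=[n]$. The sum $S$ consists of some of the terms of $s_i$, so $S\le s_i$. Together with (9), this proves part 1.

Now let $F=(i_1,\dots,i_k)$ be uniformly random. Fix $l$, and condition on the other $k-1$ indices and their initial weights. While request $i_l$ is served, the earlier indices have weight zero and the later ones have their initial weights.

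Apply Lemma B.3 with these $k-1$ weights fixed and $H$ the set of remaining indices. The stages for request $i_l$ contribute at most $s_{i_l}$ to $S$. The index $i_l$ is uniform on $H$, and $|H|\ge n/2$. Its expected contribution is therefore at most $m\sqrt{14J/(\theta n)}$. Summing over $l$ and using (9) proves part 2. ∎

## C Proof of Corollary 3.2

Identify the range of $\Pi$ with $\mathbb R^r$, and use the label $\gamma=\Pi x+\Gamma^{-1/2}Z$. Well $\gamma$ has potential $V_\xi(x)+\frac\Gamma2\|\Pi x-\gamma\|^2$, which is $\lambda$-strongly convex. So (A2) holds with $C=1/\lambda$.

Take $\bar W=\mathcal N(0,vI_r)$ with $v=1/\Gamma+R^2/r$. Convexity of KL and the formula for Gaussians give

$$\mathrm{KL}(W_\xi\|\bar W)\le\frac r2\Big(\log(\Gamma v)+\frac1{\Gamma v}-1\Big)+\frac{R^2}{2v}=\frac r2\log(\Gamma v).$$

This proves (A3).

For the last claim, write a vector as $y=y'+y''$ with $y'=\Pi y$. Then

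$$y^\top\nabla^2V_\xi\,y\ge2\lambda\|y''\|^2-2L\|y'\|\|y''\|-L\|y'\|^2\ge\lambda\|y\|^2-\Big(\lambda+L+\frac{L^2}\lambda\Big)\|y'\|^2.$$

This is the Hessian condition with the stated $\Gamma$. ∎

## D Proof of Proposition 3.3

For large $a$ and $y\in\mathbb R$, define

$$U_a(y)=-\log\frac{e^{-(y-a)^2/2}+e^{-(y+a)^2/2}}2,\qquad \ell^\pm(y)=1\pm\sin\frac{\pi y}{2a}.$$

Use $U_a$ as the regularizer in each coordinate. Label the coordinates independently by signs, with $\omega(\pm|y)\propto e^{-(y\mp a)^2/2}$. Each loss will be zero or one of $\ell^\pm$ applied to a coordinate. Take $\iota_\xi=\nu_\xi$, so that $\mu_\xi=\nu_\xi$.

Once $n\pi^2/(4a^2)\le\frac12$, (A1) holds with $\Lambda=1$, and every well has a $\frac12$-strongly convex potential. Thus $C=2$ and $E_0=1$ are valid.

Let $a\to\infty$ with everything else fixed. Each coordinate starts at a distance from $\{\pm a\}$ that is bounded in probability. On the region $\pm y\ge a/2$, its drift is $-(y\mp a)+o(1)$, uniformly in the weights. The fine-tuning duration does not depend on $a$, so the probability of a sign change tends to zero.

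*Part 1.* Take $d=r$, with $\ell_i(x)=\ell^+(x_i)$ for $i\le r$ and $\ell_i=0$ otherwise. For $i\le r$,

$$\nu_\xi(x_i<0)\to\frac1{1+e^{-2\xi_i}}.$$

This limit is at least $\frac12$. It exceeds $0.88$ when $\xi_i=1$, which has probability at least $\frac12$. So the unlearned model has $x_i<0$ with limiting probability at least $0.69$. After retraining, this probability is $\frac12$.

*Part 2.* Take $d=1$, with half of the losses equal to $\ell^+$ and half equal to $\ell^-$. All weights are one, so the total loss is constant. The unlearned model is negative with probability tending to $\frac12$. Retraining without any one point gives the limit $(1+e^{\pm2})^{-1}$, which differs from $\frac12$ by more than $0.38$. ∎

## E Proof of Corollary 3.4

Condition on the weights and durations. Let $u_*$ be the total duration of training and unlearning, so that $\mathbb Eu_*\le T+t$. Write $V$ for the current potential.

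The losses are nonnegative, so lowering a weight can only lower $V$. Itô's formula, $V\ge0$ and $\Delta V\le Ld$ give

$$\int_0^{u_*}\mathbb E\|\nabla V(X_u)\|^2du\le V_*+Ld\,u_*.$$

If $\underline u$ is the start of the step containing $u$, then

$$\mathbb E\|X_u-X_{\underline u}\|^2\le2\eta\int_{\underline u}^u\mathbb E\|\nabla V(X_w)\|^2dw+4d\eta.$$

By the Girsanov comparison used in [23], the KL divergence of the diffusion path from the interpolated discrete path is at most

$$\frac14\int_0^{u_*}\mathbb E\|\nabla V(X_u)-\nabla V(X_{\underline u})\|^2du\le\frac12L^2\eta^2V_*+\frac32L^2d\eta\,u_*.$$

Average over the weights and durations, and apply Pinsker's inequality. The unlearned law moves by at most $\frac L2\sqrt{\eta^2V_*+3d\eta(T+t)}$ in total variation. The same bound holds for the retrained law, and the triangle inequality finishes the proof. ∎
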